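# The Sample Cost of a Rejection Option in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples are needed to learn a linear model that has a *rejection option* and is evaluated under an *adversarial attack*. A $K$-class linear classifier on $\mathbb R^d$ can be learned to excess risk $\alpha$ from $O(Kd\log K/\alpha^2)$ samples if it has a confidence threshold, or if it faces an $\ell_\infty$ attack. We show that with both, the optimal sample size for learners that output such a model is $\Theta(K^2d\log(d/K)/\alpha^2)$, once $K$ and $d/K$ exceed absolute constants. The same holds for a binary classifier with several linear rejection functions. With a single rejection function, the uniform generalization error is of order $\sqrt{d\log d/n}$. Under an $\ell_p$ attack, this logarithm disappears exactly when the dual exponent is an even integer.

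## 1 Introduction

A small perturbation of the input can change the prediction of an accurate classifier. *Adversarial training* responds by minimizing the worst loss in a ball around each example (Madry et al., 2018). Kato, Cui and Fukuhara (2020) combine it with *learning with rejection* (Chow, 1970; Cortes et al., 2016). Their method, ATRO, minimizes the worst case of a loss that charges $1$ for an error and $c$ for a rejection. For linear models, they give a norm-based generalization bound for a convex surrogate of this loss.

The sample complexity of the loss itself does not seem to have been examined. Each ingredient is cheap alone. Halfspaces keep their VC dimension under any norm-bounded attack (Cullina et al., 2018), and without an attack a linear rejection rule costs little more than its own parameters. We ask whether the two remain cheap together.

They do not, and we prove this in two forms. First, for one classifier and one rejection function, we find the order of the generalization error under $\ell_\infty$ attacks. We also identify all $\ell_p$ attacks for which counting parameters gives the right answer. Second, for many rejection functions or many classes, we find the minimax rate over all learners that output a model of the given form. This is the main result. With about $kd$ parameters, the required sample size is proportional to $k^2d\log(d/k)$, whatever surrogate, regularizer or optimizer is used.

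The closest earlier work is Montasser et al. (2019), who build special VC classes that no proper learner can learn robustly. We use their idea of examples that no hypothesis can fit simultaneously, but here the class and the attack are given and only the distribution can be designed. Hanneke and Shaeiri (2026) show that improper learners attain the non-adversarial VC rates. Yin et al. (2019) give norm-based bounds without rejection, and Shah et al. (2024) study calibration with rejection. Regions enlarged by perturbations also occur in strategic classification (Trachtenberg and Rosenfeld, 2025; Filmus et al., 2026). Our proofs borrow bit extraction and staged sign counting from Bartlett et al. (1998), and folded approximations of quadratics from Ben-Tal and Nemirovski (2001) and Yarotsky (2017). The special role of even exponents is classical for $L_q$ isometries (Rudin, 1976).

## 2 Problem Setting

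### 2.1 Adversarial Loss with a Rejection Option

Fix $c\in(0,1/2)$. A predictor $h$ on $\mathbb R^d$ pays $0$ for the correct label, $c$ for a rejection, and $1$ otherwise. Its adversarial loss $\tilde L(h;x,y)$ is the largest payment on $x+\varepsilon B$, where $B$ is the closed unit $\ell_p$ ball. We take $\varepsilon=1$ by rescaling. We write $1/p+1/q=1$ and take $p=\infty$ unless stated otherwise.

Let $\tilde R$ be the risk under a distribution $\mathcal D$, and $\tilde R_S$ the empirical risk on $n$ independent examples. For a model $\mathcal H$, define

$$\mathcal G_n(\mathcal H)=\sup_{\mathcal D}\mathbb E\sup_{h\in\mathcal H}\big(\tilde R(h)-\tilde R_S(h)\big),\qquad \mathcal E_n(\mathcal H)=\inf_{\hat h}\sup_{\mathcal D}\Big(\mathbb E\tilde R(\hat h)-\inf_{h\in\mathcal H}\tilde R(h)\Big).$$

Here $\hat h$ ranges over all *proper* learners, meaning possibly randomized rules with output in $\mathcal H$. ATRO is the proper learner that minimizes $\tilde R_S$. Its expected excess risk is at most $\mathcal G_n$.

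### 2.2 Linear Models

The **separation-based model** $\mathcal S_k$ has labels $\pm1$ and affine functions $f,r_1,\dots,r_{k-1}$. It accepts $x$ if all $r_l(x)\ge0$, and an accepted point is an error if $yf(x)\le0$. Kato et al. analyze $k=2$.

The **confidence-based model** $\mathcal C_k$ has $K=k+1$ labels and affine scores $f_0,\dots,f_k$. It outputs $y$ if $f_y(x)-f_l(x)\ge1$ for all $l\ne y$, and rejects if there is no such $y$.

## 3 Sample Complexity with a Rejection Option

### 3.1 Joint Attacks

To cause an error, the attacker must satisfy several linear inequalities with one perturbation. By the minimax theorem, $x+B$ misses $\{x':Ax'+b\ge0\}$ if and only if

$$\langle\lambda,Ax+b\rangle+\|A^\top\lambda\|_q<0\quad\text{for some }\lambda\in\mathbb R^k_+.\tag{1}$$

Without rejection, one inequality matters at a time. The surrogate of Kato et al. fixes $\lambda=(1/2,1/2)$. In the exact loss, $\lambda$ depends on the example, and this causes the extra complexity.

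### 3.2 Generalization Error with One Rejection Function

**Theorem 1.** *Let $d\ge8$ and $p\in[1,\infty]$. If $q$ is an even integer, then $\mathcal G_n(\mathcal S_2)\le C_q\sqrt{d/n}$. For every other $q$,*

$$\mathcal G_n(\mathcal S_2)\ge c_0\min\big\{1,\sqrt{d\log d/n}\big\}$$

*with an absolute constant $c_0>0$. For $p=\infty$, this is tight up to an absolute constant.*

The upper bounds are proved in Appendix A and the lower bound in Appendix B.

### 3.3 Minimax Excess Risk

A large uniform generalization error does not rule out a learner that avoids the bad hypotheses. For larger $k$, we rule out every proper learner.

**Theorem 2.** *Let $p=\infty$, $k\ge120$, $d\ge2^{12}k$, and $\mathcal H\in\{\mathcal S_k,\mathcal C_k\}$. For all $n\ge1$,*

$$\mathcal E_n(\mathcal H)\asymp\min\left\{1,\sqrt{\frac{k^2d\log(d/k)}{n}}\right\},$$

*with constants depending only on $c$. ATRO attains the upper bound.*

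The lower bound is proved in Appendix C. We store order $k\log(d/k)$ bits in each of order $kd$ weights. Each bit has two tests, and no choice of those weights passes both. Further examples stop the learner from changing the other weights. They charge a constant price for giving up even one of the $k$ inequalities.

**Remark 1 (Both ingredients are needed).** Without the attack, both models have $\mathcal G_n=O(\sqrt{kd\log k/n})$. So does the argmax classifier under attack without rejection (Appendix A). For $k$ proportional to $d$, the combination therefore raises the sample size from $O(d^2\log d)$ to $\Theta(d^3)$.

**Remark 2 (Scope).** The bounds are distribution-free. The hard distributions use two labels, have small margins, and have diameter much larger than $\varepsilon$. They do not conflict with norm-based bounds. The numerical constants are not optimized.

## 4 Algorithm with an Improper Output

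For $\mathcal S_k$, the extra cost disappears if the output may leave the model. Hanneke and Shaeiri (2026, Theorem 1) give, for every binary class of VC dimension $V$ and every perturbation map, a learner with excess robust zero-one risk $O(\sqrt{(V+\log(1/\delta))/n})$ with probability $1-\delta$.

**Proposition 1.** *An improper learner has expected excess risk $O(\sqrt{kd\log k/n})$ relative to $\mathcal S_k$.*

*Proof.* For $y=\pm1$ and $P\subseteq\mathbb R^d$, put

$$R_y(P)=c\Pr[Y=y,\ X+B\not\subseteq P]+(1-c)\Pr[Y=-y,\ (X+B)\cap P\ne\emptyset].$$

This becomes a robust zero-one risk if we keep examples of label $y$ with probability $c$, keep the others with probability $1-c$, and replace discarded examples by an isolated dummy example that every hypothesis gets right.

Apply the cited learner to the sets $P_y=\{yf>0,\ r_1,\dots,r_{k-1}\ge0\}$, which have VC dimension $O(kd\log k)$. Call its outputs $\hat P_y$. Predict $y$ on $\hat P_y\setminus\hat P_{-y}$ and reject elsewhere. Since $c\le1-c$, the risk is at most $\sum_yR_y(\hat P_y)$. Every member of $\mathcal S_k$ has risk at least $\sum_yR_y(P_y)$. ∎

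## 5 Conclusion

Under an $\ell_\infty$ attack, a rejection option makes the proper sample complexity of linear models quadratic in the number of classes or rejection functions. ATRO is optimal among proper learners in the range of Theorem 2. Outside that range the minimax rate remains open. In particular, for one rejection function we have determined only the uniform generalization error.

## Appendix A: Upper Bounds

We have $\tilde L=c\,\mathbf 1[\tilde L>0]+(1-c)\mathbf 1[\tilde L=1]$. If both families of events have VC dimension $O(V)$, the standard VC bound gives $\mathcal G_n=O(\sqrt{V/n})$. We count patterns with the following result.

**Proposition 2** (Matoušek, 2002, Theorem 6.2.1). *For $N\ge W\ge2$, any $N$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $(50\Delta N/W)^W$ sign patterns in $\{-,0,+\}^N$.*

**Lemma 1.** *For $p=\infty$ and $2\le k\le d$, both models satisfy $\mathcal G_n=O(\sqrt{k^2d\log(2d/k)/n})$.*

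*Proof.* There are $W=\Theta(kd)$ parameters. The loss involves at most $k+1$ systems $(A,b)$, each with $k$ rows and entries affine in the parameters. It is determined by condition (1) for these systems and by the signs of $\langle a_l,x\rangle+b_l-\|a_l\|_1$ for their rows.

The hyperplanes orthogonal to the columns of $[I,A]$ cut $\mathbb R^k_+$ into pointed cones, and the left side of (1) is linear in $\lambda$ on each. It suffices to test extreme rays. Each is spanned, up to sign, by the cofactor vector of $k-1$ columns. The inner products of such a vector with the columns of $[I,A]$ are $0$, $\pm1$, or signed minors of $A$.

First fix the signs of all minors of all the matrices $A$. This determines which candidate vectors are nonnegative and resolves every absolute value. The loss on an example then depends on the signs of at most $N=(2d/k)^{Ck}$ polynomials of degree at most $k$. The same $N$ bounds the number of minors. Hence $n\ge W$ examples have at most $(50kN)^W(50kNn/W)^W$ loss patterns. Shattering forces $n=O(W\log(kN))$. ∎

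For Remark 1, the loss without an attack depends on $O(k^2)$ affine signs per example. For the attacked argmax classifier, first fix the signs of the $O(k^2d)$ coordinates of differences of weight vectors. This gives $(Ck)^W$ cells, on each of which $k$ affine signs per example suffice. Both VC dimensions are $O(W\log k)$.

Finally, let $k=2$ and let $q$ be even. Then $\|A^\top\lambda\|_q^q$ is a form of degree $q$ in two variables. By (1) and the Tarski–Seidenberg theorem, the loss for each label is a semialgebraic function of $f(x)$, $r_1(x)$ and the $q+1$ coefficients of this form, with complexity depending only on $q$. These quantities have degree at most $q$ in the parameters. Proposition 2 gives VC dimension $O_q(d)$.

## Appendix B: Proof of the Lower Bound in Theorem 1

Let $\nu_j\in\mathbb R^2$ be the unit vector at angle $j\pi/(2N+2)$, for $j\in[N]$.

**Lemma 2.** *Suppose $q$ is not an even integer. For every $E\subseteq[N]$ there is $G\in\mathbb R^{2\times2N}$ such that $\nu_j\in\{Gz:\|z\|_p\le1\}$ for $j\in E$, and $\|G^\top\nu_j\|_q<1$ for $j\notin E$.*

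*Proof.* If $E$ is empty, take $G=0$. Otherwise, $\operatorname{conv}\{\pm\nu_j:j\in E\}$ is an image of an $\ell_1$ ball. As a centrally symmetric polygon, it is also a sum of $|E|$ segments. This settles $p=1$ and $p=\infty$.

For $1<q<\infty$, put $\psi(s)=|s|^{q-1}\operatorname{sgn}s$ and

$$\Phi(g)=\big(\psi(\langle\nu_j,g\rangle)\,g\big)_{j\le N}\in\mathbb R^{2N},\qquad g\in\mathbb R^2.$$

The coordinates of $\Phi$ are linearly independent on the unit circle. Indeed, suppose $\sum_j\psi(\langle\nu_j,g\rangle)\langle u_j,g\rangle\equiv0$ with some $u_j\ne0$. Near a direction orthogonal to $\nu_j$, all other terms are analytic in the angular offset $s$. The $j$th term is asymptotic to a nonzero multiple of $\psi(s)$ or $|s|^q$. It can be analytic only if $q$ is even.

It follows that the circular average of $\Phi$ is interior to the convex cone generated by $\Phi$. Otherwise, a nonzero linear functional would be nonnegative on $\Phi$ with nonpositive average, and would vanish identically on $\Phi$.

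By symmetry, this average is a positive multiple of $(\nu_j)_j$. The cone therefore contains $(\rho_j\nu_j)_j$, with $\rho_j=1$ on $E$ and $\rho_j$ slightly below $1$ elsewhere. Carathéodory's theorem and homogeneity express this vector as $\sum_{i\le2N}\Phi(g_i)$. Take the $g_i$ as the columns of $G$. Then $\|G^\top\nu_j\|_q^q=\rho_j$. For $j\in E$, the vector $z_i=\psi(\langle\nu_j,g_i\rangle)$ satisfies $\|z\|_p=1$ and $Gz=\nu_j$. ∎

*Proof of the lower bound.* Take the largest integer $\beta$ with $N=\beta2^\beta\le d/4$. Apply Lemma 2 to

$$E=\{\beta a+b:\ 0\le a<2^\beta,\ b\in[\beta],\ \text{the }b\text{th bit of }a\text{ is }1\}.$$

Let $O_a$ be the rotation by $\beta a\pi/(2N+2)$, and let $m=\lfloor d/4\rfloor$. Given integers $0\le a_1,\dots,a_m<2^\beta$, let $(f,r_1)$ have weight matrix $[G,-\eta O_{a_1},\dots,-\eta O_{a_m},0]$ and no bias.

Let $x_{i,b}$ equal $\nu_b/\eta$ in the $i$th rotation block and zero elsewhere, with label $-1$. At this point, $(f,r_1)=-\nu_j$ with $j=\beta a_i+b$. If $j\in E$, the attacker can reach $(0,0)$, so the loss is $1$. If $j\notin E$, then (1) holds with $\lambda=\nu_j$ for small $\eta$, so the loss is at most $c$.

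Thus any subset of these $V=m\beta\asymp d\log d$ points can receive loss $1$ while the rest receive at most $c$. Under the uniform distribution, choose the points whose empirical mass is below $1/V$. The gap is at least $1-c$ times the total variation distance between the true and empirical distributions. The expectation of that distance is of order $\min\{1,\sqrt{V/n}\}$, by the mean absolute deviation of a binomial variable. ∎

## Appendix C: Proof of Theorem 2

Lemma 1 gives the upper bound. We prove the lower bound for both models together.

### C.1 Probes

Associate $k$ affine *rows* $g_l$ with each predictor, and single out two labels:

- In $\mathcal S_k$, take $(g_l)=(f,r_1,\dots,r_{k-1})$ and $y^\pm=\pm1$.
- In $\mathcal C_k$, take $g_l=f_0-f_l-1$, $y^+=0$ and $y^-=1$.

Write $g_l(x)=\langle a_l,x\rangle+\|a_l\|_1+b_l$, let $A$ have rows $a_l$, and put

$$\Psi_A(\lambda;z)=\langle A^\top\lambda,z\rangle+\|A^\top\lambda\|_1+\sum_l\lambda_l\|a_l\|_1.$$

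A *probe* is a pair $(x,z)$. Its *cost* is $c^{-1}\tilde L(h;x,y^+)+\tilde L(h;x+z,y^-)$, which is $0$, $c$, or at least $1$. The probe is *passed* if its cost is below $1$. In that case $x+B$ lies in $\{g_1,\dots,g_k\ge0\}$, and $x+z+B$ misses this set. By (1),

$$\langle a_l,x\rangle+b_l\ge0\ \ \text{for all }l,\qquad \sum_l\lambda_l(\langle a_l,x\rangle+b_l)+\Psi_A(\lambda;z)<0\ \ \text{for some }\lambda\ge0.\tag{2}$$

If the cost is $0$, then $g_1<0$ on $x+z+B$, so $\lambda=e_1$ works.

Conversely, take any $k$ affine functions and a bounded set of probes. Some predictor has cost at most $c$ on each of these probes for which (2) holds strictly. Its cost is $0$ if also $g_1\le-2$ and $g_2,\dots,g_k\ge0$ on $x+z+B$. This is immediate in $\mathcal S_k$. In $\mathcal C_k$, use $f_0=1$, $f_1=-g_1$, and $f_l=-\eta g_l$ for $l\ge2$, with $\eta>0$ so small that these last scores are at most $1$ on all the balls.

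### C.2 A Polytope That Stores Bits

**Lemma 3.** *For integers $L,\beta\ge1$, there is a polytope $Q\subset\mathbb R_+^{5L}$ defined by at most $L(2^{10\beta}+12)$ inequalities. It has linear forms $\tau,\tau'$ with $0\le\tau^2\le\tau'\le\tau\le1$ on $Q$, and faces $F_{u,s}$ for $u\in[L]\times[\beta]$ and $s\in\{0,1\}$, such that:*

*(a) For each $\sigma\in\{0,1\}^{[L]\times[\beta]}$ there is $t\in[0,1]$ such that every $F_{u,\sigma_u}$ contains a point with $(\tau,\tau')=(t,t^2)$.*

*(b) There are no $t$ and $u$ for which both $F_{u,0}$ and $F_{u,1}$ contain such a point.*

*Proof.* Let $M=2^{\beta+1}$, and let $Z_{(b)}$ be the binary digit of $Z$ with place value $2^b$. Let $Q_0$ be the convex hull of

$$\Big(\tfrac ZM,\ \tfrac ZM\big(1-\tfrac ZM\big),\ Z_{(0)},\ \iota,\ \iota^2\Big),\qquad Z\in\{0,\dots,M-1\},\quad b\in[\beta],\quad\iota=2b+Z_{(b)}.$$

There are at most $4^\beta$ such points. So $Q_0$ has at most $2^{10\beta}$ facets, and ten further inequalities describe its affine hull. Define

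$$Q=\{(w^1,\dots,w^L)\in Q_0^L:\ w_3^l=w_1^{l+1}\text{ for }l<L,\ w_3^L=0\},$$

$$\tau=w_1^1,\qquad\tau'=\tau-\sum_lM^{-2(l-1)}w_2^l.$$

Let $F_{(l,b),s}$ be the face on which the nonnegative function $w_5^l-2\iota w_4^l+\iota^2$ vanishes, with $\iota=2b+s$.

Writing $w^l$ as a convex combination of the listed points gives a random integer $Z_l$. On $F_{(l,b),s}$, its digit $b$ equals $s$ almost surely. Since $w_2^l=w_1^l(1-w_1^l)-M^{-2}\operatorname{Var}Z_l$, telescoping gives

$$\tau'-\tau^2=\sum_lM^{-2l}\big[\operatorname{Var}Z_l-w_3^l(1-w_3^l)\big].$$

For an independent copy $Z_l'$, the bracket equals $\frac12\mathbb E(Z_l-Z_l')^2-\frac12\Pr[Z_l-Z_l'\text{ is odd}]$. It is nonnegative, and vanishes exactly when $Z_l$ is supported within two consecutive integers. Such a law is determined by its mean $Mw_1^l$, and it determines $w_1^{l+1}$. Thus $(\tau,\tau')=(t,t^2)$ determines all the laws, which proves (b).

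For (a), set $t_{L+1}=0$. Going backwards, let $Z_l=\sum_b\sigma_{l,b}2^b+\operatorname{Bernoulli}(t_{l+1})$ and $t_l=\mathbb EZ_l/M$. Take $t=t_1$. For $u=(l,b)$, use these laws with that $b$ at every level. ∎

### C.3 Complementary Probes

Set $k'=\lfloor k/4\rfloor$, $L=\lfloor k/20\rfloor$, $d'=\lfloor d/10\rfloor$ and $\beta=\lfloor\frac1{12}\log_2(d/k)\rfloor$. A *query* is $\omega=(i,j,u)\in[k']\times[d']\times([L]\times[\beta])$. The number of queries is

$$D=k'd'L\beta\asymp k^2d\log(d/k).$$

Call the indices $2,\dots,25$ *hubs*, and the indices $26,\dots,k$ *work indices*. Divide the work coordinates of $\lambda\in\mathbb R^k$ into three groups. Groups $G_1$ and $G_2$ hold vectors $\alpha,\alpha'\in\mathbb R^{k'}$. Group $G_0$ holds scalars $\lambda_*,\rho,\pi,\pi'$, a vector $w\in\mathbb R^{5L}$, and any remaining work coordinates.

Define a polytope $\Pi\subset\mathbb R_+^k$ by

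$$\lambda_*=1,\qquad\alpha,\alpha'\in[0,1]^{k'},\qquad\rho=\sum_i(\alpha_i+\alpha_i'),\qquad w\in Q,$$

$$\sum_i\alpha_i\ge\tau(w),\qquad(\pi,\pi')\in\operatorname{conv}\{(j,j^2):j=0,\dots,d'\},$$

with all other coordinates zero. Homogenizing with $\lambda_*$ describes the cone over $\Pi$ by at most $d'+k2^{10\beta}$ linear inequalities $\phi_r(\lambda)\ge0$. For each query, $\Pi$ has the two faces

$$\Pi_{\omega,1}:\quad\alpha=\alpha'=e_i,\quad(\pi,\pi')=(j,j^2),\quad w\in F_{u,1},$$

$$\Pi_{\omega,0}:\quad\alpha=\tau e_i,\quad\alpha'=e_i,\quad(\pi,\pi')=(0,0),\quad w\in F_{u,0}.$$

Each is obtained by making some inequalities tight. Hence

$$P_{\omega,s}=\sum_{r\text{ made tight}}|\phi_r|+\sum_{\text{other }r}(|\phi_r|-\phi_r)$$

is nonnegative and vanishes exactly on the cone over $\Pi_{\omega,s}$. Also put

$$\chi_j=\sum_i(\alpha_i+\alpha_i')-\rho+\pi'-2j\pi+j^2\lambda_*.$$

On all these faces, $\chi_j=(j-\pi)^2$ for every $j$.

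Let $T,T'\in\mathbb R^{k'\times d'}$ have columns $T_j,T_j'$. We define a $k\times d$ matrix $A(T,T')$ by listing its columns as linear forms in $\lambda$. The positive constants $\Lambda$ and $\Gamma$ are fixed below.

1. *Control columns:* $\lambda_1,\dots,\lambda_k$.
2. *Hub columns:* $\Gamma(\lambda_l-\lambda_2-\dots-\lambda_{25})$ for each work index $l$.
3. *Constraint columns:* $\Lambda\phi_r$ for each $r$.
4. *Memory columns:* $\frac12[\chi_j\pm(\langle\alpha,T_j\rangle-\tau)]$ and $\frac12[\chi_j\pm(\langle\alpha',T_j'\rangle-\tau')]$ for $j\in[d']$.

There are at most $5d'+k2^{11\beta}\le d$ columns, and we pad with zeros.

Let $a_l^\circ$ be the rows of $A(0,0)$. As $T$ and $T'$ vary, the rows $l\in G_m$ range independently over $a_l^\circ+\mathcal M_m$. Here $\mathcal M_0=\{0\}$, and $\mathcal M_1,\mathcal M_2$ are subspaces supported on the memory coordinates. The first 25 rows do not vary.

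For $\sigma\in\{0,1\}^D$, let $T_{ij}$ be the number that Lemma 3(a) assigns to $\sigma_{i,j,\cdot}$, and let $T'_{ij}=T_{ij}^2$. Call the resulting matrix $A^\sigma$.

**Lemma 4.** *There is $\Lambda$ such that, for every $\Gamma$, there are vectors $z_{\omega,s}$ with these properties.*

*(a) For all $\sigma$ and $\omega$, some $\lambda\ge0$ has $\Psi_{A^\sigma}(\lambda;z_{\omega,\sigma_\omega})<0$.*

*(b) For all real $T,T'$ and all $\omega$, at most one $s$ admits a nonzero $\lambda\ge0$ with $\Psi_{A(T,T')}(\lambda;z_{\omega,s})\le0$. Neither value of $s$ admits $\lambda=e_1$.*

*Proof.* Define the nonnegative quantities

$$\xi_j=\max\{|\chi_j|,|\langle\alpha,T_j\rangle-\tau|\}-\chi_j,\qquad\Delta_j=\sum_i\alpha_i(|T_{ij}|-1)_+,$$

and define $\xi_j',\Delta_j'$ likewise from $\alpha',T',\tau'$. Let $H(\lambda)\ge0$ be the sum of $|v(\lambda)|-v(\lambda)$ over the hub columns $v$.

Through the control coordinates, $z$ can add any fixed linear form to $\Psi$. Through differences of paired memory columns, it can also add multiples of $\langle\alpha,T_j\rangle$ and $\langle\alpha',T_j'\rangle$. Using $\frac12|a+b|+\frac12|a-b|=\max\{|a|,|b|\}$, we can therefore choose $z_{\omega,s}$, independently of $T,T'$, so that for $\lambda\ge0$,

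$$\Psi_{A(T,T')}(\lambda;z_{\omega,s})=\Lambda P_{\omega,s}+H+\sum_{j'}(\xi_{j'}+\xi_{j'}'+\Delta_{j'}+\Delta_{j'}')-\frac{\|\lambda\|_1}{\Lambda}+\frac{1-s}{2}\big(\langle\alpha',T_j'\rangle-2\langle\alpha,T_j\rangle+\tau'\big).$$

For (a), take $\lambda\in\Pi_{\omega,\sigma_\omega}$ with $(\tau,\tau')=(T_{ij},T_{ij}^2)$. If $j'\ne\pi$, then $\chi_{j'}\ge1$, so $\xi_{j'}=\xi_{j'}'=0$. If $j'=\pi$, then $s=1$ and $j'=j$, and both vanish by the choice of $\lambda$. Every other term vanishes except $-\|\lambda\|_1/\Lambda$.

For (b), clip the entries of $T,T'$ to $[-1,1]$, obtaining $\bar T,\bar T'$. Since $|\langle\alpha,T_j-\bar T_j\rangle|\le\Delta_j$, and likewise with primes,

$$\Psi\ge\Lambda P_{\omega,s}+E_s-\|\lambda\|_1/\Lambda,$$

where

$$E_1=|\langle\alpha,\bar T_j\rangle-\tau|+|\langle\alpha',\bar T_j'\rangle-\tau'|-2\chi_j,\qquad E_0=\tfrac12\big(\langle\alpha',\bar T_j'\rangle-2\langle\alpha,\bar T_j\rangle+\tau'\big).$$

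This lower bound does not involve $\Gamma$. At $\lambda=e_1$, it is positive for large $\Lambda$.

Suppose that, for some query and a sequence $\Lambda\to\infty$, the bounds for both values of $s$ are nonpositive at points $\lambda^{(s)}$ of the unit simplex, with common $\bar T,\bar T'$. By compactness, there are limits with $P_{\omega,s}=0$ and $E_s\le0$. Rescale them into $\Pi_{\omega,s}$, and let $(\tau_s,\tau_s')$ be their values of $(\tau,\tau')$.

The inequality $E_1\le0$ gives $(\bar T_{ij},\bar T_{ij}')=(\tau_1,\tau_1')$. Then $E_0\le0$ gives

$$0\ge\tau_1'-2\tau_0\tau_1+\tau_0'=(\tau_1'-\tau_1^2)+(\tau_0'-\tau_0^2)+(\tau_1-\tau_0)^2.$$

All three terms must vanish, contradicting Lemma 3(b). ∎

Fix this $\Lambda$. Then fix $\Gamma$ larger than twice the sum of the absolute entries of $A^\sigma$ outside the hub columns, for every $\sigma$. The *query probes* are $(0,z_{\omega,s})$.

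### C.4 Forcing the Form of the Matrix

Lemma 4 constrains only matrices of the form $A(T,T')$. We force this form with weighted random probes, called *anchors*.

Each anchor has a set $I\subseteq[k]$, a group number $m$, and a vector $z$ supported on the control coordinates. Put

$$U=\operatorname{span}\{a_l^\circ:l\in I\}+\mathcal M_m.$$

The anchor is the probe $(Rv,z)$, where $R$ is large and $v$ is uniform on a small ball in $U^\perp$ centered at $\sum_{l\in[k]\setminus I}e_l$. Choose the radius so that $(A^\sigma v)_l\ge1/2$ for all $\sigma$ and $l\notin I$. With $\Theta=648c$, there are three types.

1. With weight $(\Theta+1)/c$, take $I=\{1\}$, $m=0$ and $z=-(2\|a_1^\circ\|_1+3)e_1$.
2. For each hub $i$, with weight $2$, take $I=\{i\}$, $m=0$ and $z=-(2\|a_i^\circ\|_1+3)e_i$.
3. For each $m\in\{0,1,2\}$, with weight $200$, draw a uniform hub $i$. Independently, include each index of $G_m$ in a set $J$ with probability $1/24$. Take $I=\{i\}\cup J$ and
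$$z=\Gamma\Big[\big(2|J|-1-2(k-25)\big)e_i-2\sum_{l\in J}e_l\Big].$$

In every case, $(A^\sigma v)_l=0$ for $l\in I$. The *anchor cost* of a predictor is the weighted sum of its expected costs.

For type 3, put $\kappa(M)=\sum_{l\in J}\min\{M_l,M_i\}$. Suppose $a\in U$ has control part $M\in\mathbb R^k$. Its entries in the hub columns then have $\ell_1$ norm at least

$$\Gamma\Big(\sum_{l\in J}M_l+(k-25)M_i-2\kappa(M)\Big),$$

with equality if $M_i\ge0$. Now let a nonzero $\mu\ge0$ be supported on nonzero rows $a_j\in U$ of a matrix $A$. Let $M^j$ be their control parts and put $\lambda=\sum_j\mu_jM^j$. It follows that

$$\Psi_A(\mu;z)>2\Gamma\Big[(|J|-\tfrac12)\lambda_i-\kappa(\lambda)-\sum_j\mu_j\kappa(M^j)\Big].\tag{3}$$

The inequality is strict because no nonzero vector of $U$ is supported on the hub columns alone.

For $A=A^\sigma$ and $\mu=\mathbf 1_I$, the right side of (3) is $-\Gamma$, and the omitted terms total less than $\Gamma$. Hence $\Psi<0$. For types 1 and 2, $\Psi_{A^\sigma}(\mathbf 1_I;z)=-3$.

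Give $A^\sigma$ small positive offsets $b_l$. For large $R$, Section C.1 yields a predictor $h_\sigma$ with cost $0$ on type 1 and at most $c$ on the other types. Its anchor cost is at most $\Theta$. By Lemma 4(a), it costs at most $c$ on the query probe $(\omega,\sigma_\omega)$. It costs at most $1$ on the other probe of $\omega$.

**Lemma 5.** *For every $\delta>0$ and all large $R$, every predictor in the model satisfies one of the following.*

*(A) Its anchor cost is at least $\Theta+1-\delta$.*

*(B) Its anchor cost is at least $\Theta-\delta$, every query probe costs at least $c$, and each query has a probe costing at least $1$.*

*Proof.* Suppose there are counterexamples with $R\to\infty$. Constant rows are nonnegative whenever a probe is passed, so they can be omitted from (2). Normalize the other rows to $\|a_j\|_1=1$. Pass to a subsequence on which the set of constant rows is fixed, $a_j\to\bar a_j$, and $b_j/R\to\bar b_j\in[-\infty,\infty]$.

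Suppose $(Rv,z)$ is passed infinitely often, and normalize the multipliers in (2) to sum to one. Any limit point $\mu$ satisfies

$$\Psi_{\bar A}(\mu;z)\le0.\tag{4}$$

The summands preceding $\Psi$ in (2) are nonnegative and bounded. So $\mu_j>0$ implies $\langle\bar a_j,v\rangle+\bar b_j=0$. For almost every $v\in U^\perp$, this forces $\bar a_j\in U$. If the cost is $0$ infinitely often, these conclusions hold with $\mu=e_1$. Below, Fatou's lemma turns such pointwise statements into bounds on expected costs.

Say that a limit row *represents* $l$ if it is a positive multiple of row $l$ of some $A(T,T')$. A row represents at most one index, as its control part shows.

*Row 1 and the hubs.* For types 1 and 2, $U$ is the line spanned by $a_i^\circ$. Inequality (4) then requires a row in the support of $\mu$ that represents $i$.

If the first row does not represent $1$, type 1 eventually costs at least $c$ almost surely. This gives (A). So assume it does. Then it lies outside $U$ for types 2 and 3, which eventually cost at least $c$ almost surely. The lower limit of the anchor cost is therefore at least $\Theta$. An unrepresented hub adds $2(1-c)\ge1$, again giving (A). So assume all hubs are represented.

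*Work indices.* Suppose the set $\mathcal L$ of unrepresented indices is nonempty. Call a limit row *mixed* if its control part has at least two nonzero entries. Mixed rows represent nothing, and there are at most $k$ rows. Hence at most $|\mathcal L|$ rows are mixed.

Choose $m$ with $|\mathcal L\cap G_m|\ge|\mathcal L|/3$, and consider its type 3 anchor. Let $X=|J\cap\mathcal L|$. Let $Y$ be the sum of the control support sizes of those mixed rows whose control support lies in $I$. A given set of size $s$ lies in $I$ with probability at most $24^{-s}$. Thus

$$\mathbb EY\le2|\mathcal L|/24^2\le\mathbb EX/4.$$

The variable $X$ is binomial with mean at least $1/24$. By Cauchy–Schwarz,

$$\Pr[X>2Y]\ge\frac{\big(\mathbb E(X-2Y)_+\big)^2}{\mathbb EX^2}\ge\frac{(\mathbb EX)^2/4}{(\mathbb EX)^2+\mathbb EX}\ge\frac1{100}.$$

We claim that the bracket in (3), for the matrix $\bar A$, is nonnegative when $X>2Y$.

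First, every limit row in $U$ has $\kappa(M^j)\le YM_i^j$. If $M_i^j\le0$, this follows from $\kappa(M^j)\le|J|M_i^j$ and $Y\le|J|$. If $M_i^j>0$, a positive term of $\kappa(M^j)$ makes the row mixed, so there are at most $Y$ such terms. Hence $\sum_j\mu_j\kappa(M^j)\le Y\lambda_i$.

Second, a row in $U$ that is not mixed cannot have a positive control entry at $l\in J\cap\mathcal L$, since it would represent $l$. So $\lambda_l\le0$ for at least $X-Y\ge Y+1$ indices in $J$.

If $\lambda_i\ge0$, then $\kappa(\lambda)\le(|J|-Y-1)\lambda_i$, and the bracket is at least $\lambda_i/2$. If $\lambda_i<0$, then $\kappa(\lambda)\le|J|\lambda_i$, and the bracket is at least $-(Y+\frac12)\lambda_i$. This proves the claim.

By (3) and (4), the anchor is almost surely passed only finitely often on the event $X>2Y$. This adds at least $200(1-c)/100\ge1$ to the anchor cost, giving (A).

*All indices represented.* In the remaining case, $\bar A$ is some $A(T,T')$, up to positive row scalings and a permutation fixing row 1. Apply (4) with $v=0$ to the finitely many query probes. Lemma 4(b) gives (B) for large $R$.

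Each case contradicts the choice of the counterexamples. ∎

### C.5 Completion of the Proof

Let $\gamma=\frac14\min\{1,\sqrt{D/n}\}$ and $\delta=\gamma/16$. Fix $R$ large enough for Section C.4.

For $\sigma\in\{0,1\}^D$, give the query probe $(\omega,s)$ weight $(1+\gamma)/(2D)$ if $s=\sigma_\omega$, and $(1-\gamma)/(2D)$ otherwise. Define $\mathcal D_\sigma$ by drawing an anchor or query probe $(x,z)$ in proportion to its weight. Output $(x,y^+)$ with probability $1/(1+c)$, and $(x+z,y^-)$ otherwise. The risk is $c_1$ times the total weighted cost, where $c_1>0$ depends only on $c$.

The total cost of $h_\sigma$ is at most $\Theta+\Theta'$, where $\Theta'=c\frac{1+\gamma}2+\frac{1-\gamma}2$.

Given any predictor $h$ in the model, define $\hat\sigma(h)$ as follows. In case (B) of Lemma 5, choose $\hat\sigma_\omega$ so that the probe $(\omega,1-\hat\sigma_\omega)$ costs at least $1$. Otherwise, set $\hat\sigma=0$. Since $\Theta'+(1-c)\gamma\le1$, the total cost of $h$ in either case is at least

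$$\Theta-\delta+\Theta'+(1-c)\gamma\,\frac{\|\hat\sigma-\sigma\|_1}{D}.$$

If $\sigma$ and $\sigma'$ differ in one bit, data processing gives

$$\mathrm{KL}(\mathcal D_\sigma^n\,\|\,\mathcal D_{\sigma'}^n)\le\frac{n\gamma}{D}\log\frac{1+\gamma}{1-\gamma}\le\frac{4n\gamma^2}{D}\le\frac14.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\sigma$, any estimator therefore gets each bit wrong with probability at least $1/4$, which is Assouad's argument.

Apply this to $\hat\sigma(\hat h)$ for a proper learner $\hat h$. For some $\sigma$, its expected excess risk is at least

$$c_1\Big(\frac\gamma8-\delta\Big)=\frac{c_1}{64}\min\big\{1,\sqrt{D/n}\big\}.$$

Since $D\asymp k^2d\log(d/k)$, this proves Theorem 2. ∎
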